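# Restoring the Law of Total Variance for Informed Recurrent Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged critics are usually justified by the law of total variance: conditioning on an additional signal can only improve the prediction of returns. However, a critic that uses the signal once and then forgets it does not learn a conditional expectation by temporal-difference (TD) learning. We ask which inputs would make the learned critic obey the law nonetheless. Without further inputs, a privileged signal can multiply the prediction error by the horizon $H$. Even when the total reward is at most one, the worst-case squared error is $(\frac{3\sqrt3}{4}+o(1))\sqrt H$. We show that one scalar input, a running balance of forecast and collected rewards, makes every stationary critic satisfy an exact law of total variance, for any encoder and any signal. This input is necessary unless the critic can already represent the realized return, and it lowers the factor $H$ to a sharp constant $4$. A second scalar lowers the factor to one. We prove this in finite time, for every sequence of trajectories and every network width, without realizability or Markov assumptions.

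## 1 Introduction

Asymmetric actor-critic methods give the critic information that the policy never sees (Pinto et al., 2017). Baisero & Amato (2022) condition the critic on the history and the full state, and Ebi et al. (2026) allow any state-dependent signal. Anonymous (2027) brings such signals into the recurrent natural actor-critic method of Cayci & Eryilmaz (2025). There, a recurrent network encodes the history, a learnable linear head combines this encoding with the current signal, and both are trained by recurrent TD learning (Rec-TD). The benefit of the signal is explained through the law of total variance.

That explanation concerns a conditional expectation, which Rec-TD need not learn. The architecture remembers observations but forgets signals, so its input is generally not Markov. In particular, the informed Bellman equation stated by Ebi et al. (2026), and used by Anonymous (2027, Proposition E.3) to analyze Rec-TD, can fail.

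It is well known that non-Markov inputs bias TD learning (Singh et al., 1994; Lambrechts et al., 2025). Gözel (2026) computes this bias in a linear-quadratic problem. The general guarantee, which goes back to Tsitsiklis & Van Roy (1997), bounds the squared error by a factor of order $H$ times the best approximation error. This order is sharp (Mou et al., 2020; see Amortila et al., 2023, for the off-policy case). The usual remedy is to lengthen the bootstrap target. To our knowledge, it has not been asked whether the critic's *inputs* can restore the law of total variance under one-step updates.

We answer this question with four contributions. First, we determine how badly the law fails, including the exact asymptotic region of value errors and TD errors when the total reward is bounded. Second, we identify a scalar input that restores the law exactly, and we prove a converse. Third, we add a scalar feedback unit under which Rec-TD is never worse than a given reference critic, up to a vanishing term. Fourth, we show how an arbitrary signal can lower the actor's regression loss without changing its minimizers.

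Several ingredients have precedents. Accumulated rewards appear in return-conditioned policies (Chen et al., 2021). Gupta et al. (2024) relate sums of past values to forward and backward returns, and Eberhard et al. (2025) use traces of observations as memory. Our proofs use the forward-backward equivalence behind eligibility traces (Sutton, 1988), the energy identity of TD learning (Ollivier, 2018; Liu & Olshevsky, 2021), and the potential method of Schapire & Warmuth (1996).

## 2 Background

### 2.1 Informed POMDP

In an informed partially observable Markov decision process (Lambrechts et al., 2024), the hidden state $s_t$ emits a privileged signal $i_t$, which emits an observation $o_t$. The agent draws $a_t\sim\pi(\cdot|h_t)$, where $h_t=(o_0,a_0,\dots,o_t)$, and collects $r_t=R(s_t,a_t)$. Rewards are bounded. For $\gamma\in(0,1)$, let $H=1/(1-\gamma)$ and $G_t=\sum_{j\ge0}\gamma^jr_{t+j}$. The symmetric, informed, and history-state values are
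$$\bar Q_t=\mathbb E[G_t|h_t,a_t],\qquad Q_t=\mathbb E[G_t|h_t,i_t,a_t],\qquad Q^\star_t=\mathbb E[G_t|h_t,s_t,a_t].$$

### 2.2 Error Measure and the Law of Total Variance

For sequences $x,y$, define
$$[x,y]=\sum_{t\ge0}\gamma^tx_ty_t,\qquad n(x,y)=\gamma x_0y_0+(1-\gamma)[x,y],\qquad n(x)=n(x,x).$$
For random sequences, let $\langle x,y\rangle=\mathbb E[x,y]$, $\|x\|^2=\langle x,x\rangle$, and $N(x)=\mathbb E\,n(x)$. A *process* is a sequence of functions of the trajectory with $\|x\|<\infty$. Its TD error is
$$\delta^x_t=r_t+\gamma x_{t+1}-x_t .$$

Thus $N$ is the normalized discounted risk of Rec-TD plus a term for the initial prediction. In particular, $N(x)\le2$ if $|x_t|\le1$. The ideal informed critic satisfies
$$N(G-\bar Q)=N(Q-\bar Q)+N(G-Q).\tag{1}$$

Call $f$ a *reward-aware value* if $f_t=\mathbb E[G_t|\mathcal H_t]$, where the $\sigma$-fields $\mathcal H_t$ increase and $r_0,\dots,r_{t-1}$ are $\mathcal H_t$-measurable. An example is $\bar Q$ when rewards are observed. The classical variance recursion (Sobel, 1982) then reads
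$$N(G-f)=\|\delta^f\|^2.\tag{2}$$
This identity is the reason for using $N$. We rederive it in Appendix B.3.

## 3 Recurrent Critic Architectures

### 3.1 Informed Critic

The critic of Anonymous (2027) is $\Phi_t=b^\top z_t$, where $z_t$ concatenates an encoding $F_t(h_t,a_t)$ and the signal $i_t$, up to scaling. We use only that the head is linear and learnable. The encoder is arbitrary, provided that the coordinates $z^j$ are processes. We write $U$ for their linear span.

### 3.2 Balance and Feedback Inputs

Let $f$ be any bounded *reference* predictor, such as a symmetric critic, a target network, or $f=0$.

**Definition 3.1 (Balance).** *The balance of $f$ is the scalar sequence*
$$u^f_0=f_0,\qquad u^f_t=u^f_{t-1}+(1-\gamma)f_t-r_{t-1}.\tag{3}$$
*The balanced critic includes $u^f_t$ as the last coordinate of $z_t$.*

The balance opens at the initial forecast and is debited with each reward. For $f=0$, it is minus the reward collected so far.

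**Definition 3.2 (Feedback).** *For $\beta\ge0$, the balanced critic with feedback is*
$$\Phi_t=b^\top z_t-\beta w_t,\qquad w_0=\Phi_0-f_0,\qquad w_t=w_{t-1}+(1-\gamma)(\Phi_t-f_t).\tag{4}$$

The input $w$ accumulates the critic's own departures from the reference. With $y_t=b^\top z_t-f_t$, Equation 4 is solved by one linear recurrent unit:
$$w_0=\frac{y_0}{1+\beta},\qquad w_t=\frac{w_{t-1}+(1-\gamma)y_t}{1+(1-\gamma)\beta}.\tag{5}$$
The actor needs neither input.

## 4 Recurrent Temporal-Difference Learning

On trajectory $k$, let $\delta_k=\delta^{\Phi_k}$. The head is updated by
$$b_{k+1}=\mathrm{Proj}_{\mathcal B}\big(b_k+\eta[\delta_k,z_k]\big),\qquad \beta_{k+1}=\max\{0,\ \beta_k-\eta[\delta_k,w_k]\},\tag{6}$$
where $\mathcal B$ is compact and convex, $b_0\in\mathcal B$, and $\beta_0=0$. This is the projected one-step Rec-TD update for the input $(z,-w)$. We do not differentiate through $w$, and we do not truncate sums over time. Without feedback, $\beta$ stays at zero.

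**Definition 4.1 (Stationary critic).** *A critic $\Phi\in U$ is stationary if $\langle\delta^\Phi,x\rangle=0$ for all $x\in U$.*

For fixed inputs there is exactly one stationary critic (Appendix A). Every rest point of expected unprojected Rec-TD is stationary for its final encoder, at any width.

## 5 Theoretical Insights into the Learned Critic

We first quantify the failure of the law of total variance and then restore it at stationary points. Next, we give a finite-time guarantee. Finally, we turn to the actor. Proofs are in Appendix B.

### 5.1 Errors Created by a Privileged Signal

**Proposition 5.1 (Failure under realizability).**

*(a) If $f\in U$, the stationary critic satisfies $N(G-\Phi)\le H\,N(G-f)$. Equality, with both sides positive, occurs for $f=\bar Q$ in an informed POMDP with $Q=\bar Q=0$.*

*(b) There are informed POMDPs with $0\le G_t\le1$ and $Q_t$ linear in $i_t$ for which $N(\Phi-Q)=\Theta(\sqrt H)$, for every encoder.*

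The inequality in (a) is the Tsitsiklis–Van Roy bound in our norm. In (b), the agent travels around a ring, and the signal is its distance to a rewarding site. The critic forgets the direction of travel and evaluates a random walk, which revisits that site many times.

The next result shows that $\sqrt H$ is the exact worst-case order when the total reward is bounded. The bound in (a) would give only $O(H)$.

**Theorem 5.1 (Exact region of errors).** *Suppose $\sum_t\gamma^{t/2}|r_t|\le1$ almost surely. For a stationary critic, let $X=\sqrt{N(\Phi-Q)}$ and $Y=\|\delta^\Phi\|$. Then*
$$\max\{X,Y\}\le\Big(\tfrac{3\sqrt3}{4}\sqrt H+2\Big)^{1/2}+\sqrt2 .$$
*As $H\to\infty$, the limit points of $H^{-1/4}(X,Y)$, over all such problems and inputs, form exactly the lemniscate petal*
$$\{(x,y)\in[0,\infty)^2:\ (x^2+y^2)^2\le4xy\}.$$
*Each point is attained with a scalar signal $|i_t|\le1$, for every encoder, in problems where $N(G-\bar Q)\to0$.*

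The maximum of $x^2$ on the petal is $3\sqrt3/4$, so the constant is sharp. A signal can therefore create a diverging error where the symmetric value is asymptotically perfect.

### 5.2 An Exact Law of Total Variance

Our positive results rest on two identities that hold on each trajectory.

**Lemma 5.1 (Pathwise decompositions).** *For sequences $\Phi,f$ with finite $[\cdot,\cdot]$-norm, let $\delta=\delta^\Phi$, and let $w$ follow the recursion in Equation 4. Then*
$$n(G-f)=n(\Phi-f)+[\delta,\delta]+2[\delta,\Phi-u^f],\tag{7}$$
$$n(G-f)=n(\Phi-f)+n(G-\Phi)+2[\delta,w].\tag{8}$$

Each cross term pairs the TD error with a quantity computable from the past. Rec-TD acts on exactly such terms once these quantities are inputs.

**Theorem 5.2 (Law of total variance for stationary critics).** *If $u^f\in U$, then, whatever the other inputs, the stationary critic satisfies*
$$N(G-f)=N(\Phi-f)+\|\delta^\Phi\|^2.\tag{9}$$
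*Moreover:*

*(a) If $f$ is a reward-aware value, then $\|\delta^\Phi\|^2=\|\delta^f\|^2-N(\Phi-f)$.*

*(b) For every $f$, we have $N(G-\Phi)\le4N(G-f)$.*

*(c) No constant below $4$ holds uniformly in $\gamma$, whichever functions of $(h_t,a_t,r_0,\dots,r_{t-1})$ are added as inputs.*

By (a), no privileged signal can raise the mean-squared TD error above that of the reward-aware symmetric value. The choice $f=0$ requires no second critic. Under the hypothesis of Theorem 5.1, it gives $N(\Phi)+\|\delta^\Phi\|^2\le2$, so the accumulated reward alone removes the growth in $H$.

**Remark 5.1.** The law also holds for two-sided stationary sequences with the usual inner product $\mathbb E[x_0y_0]$. The balance becomes $f_t-\sum_{j\ge1}\gamma^j\delta^f_{t-j}$, and Equation 9 becomes
$$\mathbb E(G_t-f_t)^2=\mathbb E(\Phi_t-f_t)^2+\frac{\mathbb E(\delta^\Phi_t)^2}{1-\gamma^2}.$$

For the converse, suppose that the state determines the time and the whole trajectory. This holds for deterministic dynamics and policies when the state records the time and a random initial condition. Every process is then a state-dependent signal. Let $U$ span the inputs other than the signal, and define
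$$\omega(g)=\sup\Big\{\langle x,g\rangle:\ x\perp U,\ \ \mathbb E\sum_{0\le t\le s}\gamma^sx_tx_s\le1\Big\}.$$
This quantity is finite and vanishes exactly when $g\in U$.

**Theorem 5.3 (Necessity of the balance).** *In this setting, let $\Phi$ be stationary for $U+\mathrm{span}(i)$, and put*
$$\Delta(i)=N(\Phi-f)+\|\delta^\Phi\|^2-N(G-f).$$
*Over all scalar signals, $\inf\Delta\le0\le\sup\Delta$ and*
$$\sup\Delta-\inf\Delta=2\,\omega(G)\,\omega(u^f).$$
*Hence Equation 9 holds for every signal if and only if $G\in U$ or $u^f\in U$.*

The range of violations thus factors into an error in predicting the future and an error in recalling the past. The second can always be removed.

### 5.3 Finite-Time Guarantee with Feedback

By Theorem 5.2(c), memory of observations and rewards cannot lower the factor $4$. The feedback input also remembers the effect of past signals, and this suffices.

**Assumption 1 (Bounded inputs).** *The set $\mathcal B$ has diameter $D$ and contains the unit vector $e$ selecting the balance. On every trajectory, $\sum_j[z_k^j,z_k^j]+[w_k,w_k]\le Z$.*

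Suppose that $|G_t|$, $|f_t|$, and the norm of the original input are at most one, and that $\|b\|_2\le B$ on $\mathcal B$. Then one can take $Z=O(HB^2)$, independently of the width (Appendix A).

**Theorem 5.4 (Finite-time bound for balanced Rec-TD).** *Let Assumption 1 hold and let $0<\eta\le1/(2Z)$. The encoder, signal, policy, and reference $f_k$ may change arbitrarily between trajectories. Put $\Lambda=\sum_{k<K}n(G_k-f_k)$. For every sequence of trajectories, the updates in Equation 6 satisfy*
$$\sum_{k<K}\Big(n(\Phi_k-f_k)+(1-\eta Z)[\delta_k,\delta_k]\Big)\le\Lambda+\frac{D^2}{\eta},\tag{10}$$
$$\sum_{k<K}\Big(n(\Phi_k-f_k)+n(G_k-\Phi_k)\Big)\le\Lambda+\frac2\eta\sqrt{D^2+\eta\Lambda}.\tag{11}$$

*Suppose also that each trajectory is sampled after its policy, encoder, and reference have been chosen, and that inputs and references use no future information. Then*
$$\mathbb E\sum_{k<K}\Big(n(\Phi_k-f_k)+n(Q^\star_k-\Phi_k)\Big)\le\mathbb E\sum_{k<K}n(Q_k^\star-f_k)+\frac2\eta\sqrt{D^2+\eta\mathbb E\Lambda},\tag{12}$$
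*and, for every fixed $b^\star\in\mathcal B$,*
$$\mathbb E\sum_{k<K}n(Q^\star_k-\Phi_k)\le H\,\mathbb E\sum_{k<K}n(Q_k^\star-b^{\star\top}z_k)+\frac{2D^2}{\eta}+2\eta Z\,\mathbb E\Lambda.\tag{13}$$

Equation 11 is the counterpart of the ideal law (1) for the actual iterates. Up to the remainder, the critic improves on the reference by at least the squared size of its departure from it. For uniformly bounded references and constant $\eta$, the remainder is $O(K^{-1/2})$ per trajectory. Equation 12 gives the same factor one for the value error.

Equation 13 shows that the usual learning guarantee is retained. If $\eta\to0$ and $\eta K\to\infty$, all remainders are $o(K)$. The critic then matches or beats the reference, and it learns $Q^\star$ whenever a fixed head represents it.

These bounds do not conflict with the lower bounds of Mou et al. (2020), which concern independent transitions with fixed features. Our inputs carry memory along a trajectory.

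### 5.4 Effects on the Actor

Consider an actor that uses TD errors as advantages, as in Ebi et al. (2026). The critic's inputs at time $t$ are now computed before $a_t$ is drawn. Let $\psi_t=\nabla_\theta\log\pi_\theta(a_t|h_t)$ be bounded, let $J=\mathbb EG_0$, and let $\bar V_t=\mathbb E[G_t|h_t,r_0,\dots,r_{t-1}]$.

**Proposition 5.2 (Compatible regression).** *If $U$ contains $u^{\bar V}$ and the coordinates of $(\sum_{s<t}\psi_s)_t$, the stationary critic satisfies $\langle\delta^\Phi,\psi\rangle=\nabla_\theta J$. Moreover, for every $q$,*
$$\|q^\top\psi-\delta^\Phi\|^2=\|q^\top\psi-\delta^{\bar V}\|^2-N(\Phi-\bar V).$$

The first claim is a form of compatible function approximation (Sutton et al., 1999) and costs one input per actor parameter. The second uses the balance. Any signal leaves the natural-gradient minimizers unchanged and can only lower the regression loss.

## 6 Conclusion

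An informed critic trained by Rec-TD need not inherit the benefit of conditioning, and its error can grow with the horizon even under realizability. A running balance restores an exact law of total variance. One further feedback unit makes the critic at least as accurate as a given reference, up to a vanishing remainder.

Our guarantees are on-policy and concern predictions. They do not establish convergence of the parameters or optimality of the learned policy. Extending them to replayed data and to the coupled actor-critic iteration remains open.

## References

P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.

Anonymous. Theoretical insights into informed value estimation for asymmetric recurrent natural actor-critic. Submitted to *ICLR*, 2027.

A. Baisero and C. Amato. Unbiased asymmetric reinforcement learning under partial observability. *AAMAS*, 2022.

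S. Cayci and A. Eryilmaz. Recurrent natural policy gradient for POMDPs. *TMLR*, 2025.

L. Chen et al. Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*, 2021.

O. Eberhard, M. Muehlebach, and C. Vernade. Partially observable reinforcement learning with memory traces. *ICML*, 2025.

D. Ebi, D. Ernst, K. Böhm, and G. Lambrechts. Informed asymmetric actor-critic: Leveraging privileged signals beyond full-state access. *ICML*, 2026.

I. Gözel. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228, 2026.

D. Gupta, S. M. Jordan, S. Chaudhari, B. Liu, P. S. Thomas, and B. C. da Silva. From past to future: Rethinking eligibility traces. *AAAI*, 2024.

G. Lambrechts, A. Bolland, and D. Ernst. Informed POMDP: Leveraging additional information in model-based RL. *Reinforcement Learning Journal*, 2024.

G. Lambrechts, D. Ernst, and A. Mahajan. A theoretical justification for asymmetric actor-critic algorithms. *ICML*, 2025.

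R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. *ICML*, 2021.

W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

L. Pinto, M. Andrychowicz, P. Welinder, W. Zaremba, and P. Abbeel. Asymmetric actor critic for image-based robot learning. arXiv:1710.06542, 2017.

R. E. Schapire and M. K. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22, 1996.

S. P. Singh, T. Jaakkola, and M. I. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

M. J. Sobel. The variance of discounted Markov decision processes. *Journal of Applied Probability*, 19(4), 1982.

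R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3, 1988.

R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5), 1997.

## A Notation and Tools

On sequences with $[x,x]<\infty$, define
$$(Mx)_t=\gamma x_{t+1},\qquad A=I-M,\qquad(\Sigma x)_t=\sum_{s<t}x_s,\qquad W=I+\Sigma A.$$
Shifting the summation index gives
$$[Mx,My]=\gamma([x,y]-x_0y_0)=[x,y]-n(x,y).\tag{14}$$
Hence $M$ has norm at most $\sqrt\gamma$, and $A^{-1}=\sum_{j\ge0}M^j$ is bounded. The adjoint of $M$ is the delay $(M^*x)_t=x_{t-1}$, with $x_{-1}=0$. Therefore $\Sigma=\sum_{j\ge1}(M^*)^j$ is also bounded. We will repeatedly use $[x,x]\le Hn(x)$.

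We have $r=AG$ and $\delta^x=A(G-x)$. Telescoping gives $(Wx)_t=\gamma x_0+(1-\gamma)\sum_{s\le t}x_s$. Since $WG=G+\Sigma r$, Equations 3 and 4 become
$$u^f=Wf-\Sigma r=f-\Sigma\delta^f=G-W(G-f),\qquad w=W(\Phi-f).\tag{15}$$

**Lemma A.1.** *For all such sequences $x,y$:*

*(a) $2[Ax,x]=n(x)+[Ax,Ax]$.*

*(b) $[Ax,y+\Sigma y]=[x,y]$.*

*(c) $[Ax,Wy]=n(x,y)$.*

*(d) $[Wy,Wy]\le4Hn(y)$.*

*(e) $2\sup_t\gamma^tx_t^2\le n(x)+2\sqrt{[x,x][Ax,Ax]}$.*

*Proof.* For (a), substitute $Mx=x-Ax$ into Equation 14.

Since $\sum_{j\ge1}M^jA=M$, we have $[Ax,\Sigma y]=[Mx,y]$, which proves (b). It also gives
$$[Ax,Wy]=[Ax,y]+[Mx,Ay]=[x,y]-[Mx,My],$$
which proves (c).

By (a), $n(x)\le2\sqrt{Hn(x)[Ax,Ax]}$, so $n(x)\le4H[Ax,Ax]$. Taking $x=A^{-1}Wy$ in (c) yields
$$[Wy,Wy]=n(x,y)\le\sqrt{4H[Wy,Wy]\,n(y)},$$
which proves (d).

Part (e) is a weighted discrete Agmon inequality. Put $v_t=\gamma^tx_t^2$, which tends to zero. Telescoping from $0$ to $t$ and from $t$ to infinity gives $2v_t\le v_0+\sum_s|v_s-v_{s+1}|$. Moreover,
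$$v_s-v_{s+1}=\gamma^s(Ax)_s(x+Mx)_s-(1-\gamma)v_{s+1}.$$
By Cauchy–Schwarz, the absolute values of the first terms sum to at most $2\sqrt{[x,x][Ax,Ax]}$. Finally, $v_0+(1-\gamma)\sum_{s\ge1}v_s=n(x)$. □

**Stationary critics.** By (a), $\langle Ax,x\rangle>0$ for $x\ne0$. The finite linear system $\langle A\Phi,x\rangle=\langle r,x\rangle$, $x\in U$, therefore has exactly one solution in $U$. Taking $x=\Phi$ gives
$$N(\Phi)+\|A\Phi\|^2=2\langle r,\Phi\rangle.\tag{16}$$

**The constant $Z$.** If $|G_t|,|f_t|\le1$, then Equation 15 and (d) give $[u^f,u^f]\le49H$. As $u^f_0=f_0$, also $n(u^f)\le50$. Thus $y=b^\top z-f$ satisfies $n(y)=O(B^2)$, where $B\ge1$ because $e\in\mathcal B$. Equation 5 implies $|w_t|\le(W|y|)_t$ for every $\beta\ge0$. Hence $[w,w]\le4Hn(y)=O(HB^2)$.

## B Proofs

All examples below have one action and a constant observation. Every function of $(h_t,a_t)$, including the encoder's output, is then deterministic.

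### B.1 Proof of Proposition 5.1

(a) Let $\delta=A(G-\Phi)$. By Lemma A.1(a) and stationarity,
$$N(G-\Phi)+\|\delta\|^2=2\langle\delta,G-\Phi\rangle=2\langle\delta,G-f\rangle\le\|\delta\|^2+\|G-f\|^2.$$
The bound follows from $\|G-f\|^2\le HN(G-f)$.

For equality, let the state be $(t,\xi)$, where $\xi$ is a uniform sign. Set $r_0=\gamma\xi$, $r_1=-\xi$, and $i_0=\xi$, with all other rewards and signals zero. Then $G=(0,-\xi,0,\dots)$ and $Q=\bar Q=0$. The informed Bellman equation fails, since $\mathbb E[r_0+\gamma Q_1|i_0]=\gamma\xi\ne Q_0$.

The critic $\Phi=\gamma i$ has TD error $(0,-\xi,0,\dots)$. This is orthogonal to $i$ and to all deterministic sequences, so $\Phi$ is stationary. Finally, $N(G-\Phi)=\gamma$ and $N(G-\bar Q)=\gamma(1-\gamma)$.

(b) Let $m=\lceil H\rceil$. Take $s_0$ uniform on $\mathbb Z_{2m}$, $s_{t+1}=s_t+1$, and $r_t=\frac12\mathbf 1\{s_t=0\}$. Since $\gamma^m\le\exp(-1)$, we have $0\le G_t\le1$ and $\sum_t\gamma^{t/2}r_t\le1$. Let $i_t$ be the one-hot encoding of the distance $d_t\in\{0,\dots,m\}$ from $s_t$ to $0$. The value $Q_t$ is a time-independent function of $d_t$, hence linear in $i_t$.

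Define $\kappa>0$ by $\cosh\kappa=1/\gamma$, and set
$$\phi(d)=\frac{\cosh(\kappa(m-d))}{2\sqrt{1-\gamma^2}\,\sinh(\kappa m)}\ \ge\ \frac{\exp(-\kappa d)}{2\sqrt{1-\gamma^2}}.$$
The addition formula for $\cosh$ gives
$$\phi(0)=\tfrac12+\gamma\phi(1),\qquad \phi(m)=\gamma\phi(m-1),\qquad \phi(d)=\tfrac\gamma2\big(\phi(d-1)+\phi(d+1)\big)\quad(0<d<m).$$
Given an interior distance $d$, the next distance is $d\pm1$ with equal probability. Thus $\Phi_t=\phi(d_t)$ satisfies $\mathbb E[\delta^\Phi_t|h_t,i_t,a_t]=0$ and is stationary for every encoder. Since $\kappa\sim\sqrt{2/H}$,
$$N(\Phi)\ge\frac1{8m(1-\gamma^2)}\sum_{d=0}^m\exp(-2\kappa d)=\Omega(\sqrt H).$$
As $N(Q)\le2$, the lower bound follows. Theorem 5.1 gives the upper bound. □

### B.2 Proof of Theorem 5.1

**Upper bound.** The hypothesis gives $[r,r]\le1$ and $|G_0|\le1$. Applying Young's convolution inequality to
$$\gamma^{t/2}G_t=\sum_{j\ge0}\gamma^{j/2}\,\gamma^{(t+j)/2}r_{t+j}$$
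gives $[G,G]\le H$. Hence $N(Q)\le N(G)\le2$. With $X_0=\sqrt{N(\Phi)}$ and $Y_0=\|A\Phi\|$, we obtain
$$|X-X_0|\le\sqrt2,\qquad|Y-Y_0|\le1.\tag{17}$$

By Equation 16, $X_0^2+Y_0^2\le2\,\mathbb E\sup_t\gamma^{t/2}|\Phi_t|$. Squaring and applying Lemma A.1(e) and Cauchy–Schwarz yields
$$(X_0^2+Y_0^2)^2\le2X_0^2+4\sqrt H\,X_0Y_0.\tag{18}$$
Write $(X_0,Y_0)=\rho(\cos\alpha,\sin\alpha)$. Then $\rho^2\le2+4\sqrt H\sin\alpha\cos\alpha$. Both $\sin\alpha\cos^3\alpha$ and $\sin^3\alpha\cos\alpha$ have maximum $3\sqrt3/16$, which proves the stated bound. Dividing Equation 18 by $H$ shows that all limit points lie in the petal.

**Attainment.** Every point of the petal has the form $c\sqrt{2\sin2\alpha}\,(\cos\alpha,\sin\alpha)$, with $c\in[0,1]$ and $\alpha\in(0,\pi/2)$. Zero rewards give the origin, so assume $c>0$. Put $\kappa=H^{-1/2}\tan\alpha$ and $\ell=\lceil H^{3/4}\rceil$. Let the state be $(t,\sigma)$, with $\sigma$ uniform on $\{\ell,\dots,2\ell-1\}$, and set
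$$r_t=c\,\mathbf 1\{t=\sigma\},\qquad p_t=\exp(-\kappa|t-\sigma|),\qquad\bar p_t=\mathbb Ep_t,\qquad i_t=p_t-\bar p_t .$$
Then $|i_t|\le1$, and $N(G-\bar Q)\le(1-\gamma^{2\ell})^2+2\ell/H\to0$.

We first estimate the norms of the signal. Since $\kappa\ell\to\infty$ and $\gamma^{3\ell}\to1$, the bounds
$$\gamma^{3\ell}\sum_{|j|\le\ell}\exp(-2\kappa|j|)\le\|p\|^2\le\coth\kappa$$
give $\|p\|^2\sim1/\kappa$. Also, $(Ap)_t=(1-\gamma\exp(\pm\kappa))p_t$ and $1-\gamma=o(\kappa)$. Thus $|(Ap)_t|=(1+o(1))\kappa p_t$ uniformly, and $\|Ap\|^2\sim\kappa$.

Next, $\sup_t\bar p_t\le\coth(\kappa/2)/\ell\to0$ and $\sum_t\bar p_t\le\coth(\kappa/2)$, so $\|\bar p\|^2=o(1/\kappa)$. For large $H$, we have $|(A\bar p)_t|\le2\kappa\bar p_t$, so $\|A\bar p\|^2=o(\kappa)$. Together with $\mathbb Ei_0^2\le\exp(-2\kappa\ell)$, these estimates give
$$N(i)\sim H^{-1/2}\cot\alpha,\qquad\|Ai\|^2\sim H^{-1/2}\tan\alpha,\qquad\langle r,i\rangle\to c .$$

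Write the stationary critic as $\Phi=y+\lambda i$, where $y$ is the deterministic encoder contribution. Because $\mathbb Ei_t=0$, testing stationarity against $i$ gives
$$\lambda=\frac{2\langle r,i\rangle}{N(i)+\|Ai\|^2}\sim c\sqrt H\sin2\alpha.$$
Testing against $y$, with $\bar r_t=\mathbb Er_t$ and $\|\bar r\|^2\le1/\ell$, gives
$$N(y)+\|Ay\|^2=2\langle\bar r,y\rangle\le2\sqrt{HN(y)/\ell}.$$
Therefore $N(y)+\|Ay\|^2\le4H/\ell=o(\sqrt H)$, uniformly over encoders. It follows that
$$H^{-1/4}(X_0,Y_0)\to c\sin2\alpha\,\big(\sqrt{\cot\alpha},\sqrt{\tan\alpha}\big)=c\sqrt{2\sin2\alpha}\,(\cos\alpha,\sin\alpha).$$
Equation 17 transfers this limit to $(X,Y)$. □

### B.3 Proofs of Lemma 5.1 and Theorem 5.2

Put $\varepsilon=G-\Phi$ and $g=G-f$, so that $\delta=A\varepsilon$ and $\Phi-f=g-\varepsilon$. Equation 15 gives $\Phi-u^f=Wg-\varepsilon$. By Lemma A.1(a) and (c),
$$2[\delta,\Phi-u^f]=2n(\varepsilon,g)-n(\varepsilon)-[\delta,\delta]=n(g)-n(g-\varepsilon)-[\delta,\delta].$$
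This is Equation 7. Likewise, $[\delta,w]=n(\varepsilon,\Phi-f)$, and expanding $n(\varepsilon+(\Phi-f))$ gives Equation 8.

If $u^f\in U$, then $\Phi-u^f\in U$. Stationarity makes the expectation of the last term in Equation 7 vanish, which proves Equation 9.

This argument uses only the identity $n(x,y)=[x,y]-[Mx,My]$ and the definition $\Sigma=\sum_{j\ge1}(M^*)^j$. For stationary sequences, $(M^*x)_t=\gamma x_{t-1}$ and $n(x,y)$ becomes $(1-\gamma^2)\mathbb E[x_0y_0]$. This proves Remark 5.1.

(a) For a reward-aware value, $\mathbb E[\delta^f_t|\mathcal H_t]=0$, and $(f-u^f)_t=\sum_{s<t}\delta^f_s$ is $\mathcal H_t$-measurable. Taking expectations in Equation 7 with $\Phi=f$ gives Equation 2. Now substitute Equation 2 into Equation 9.

(b) Equation 9 gives $N(\Phi-f)\le N(G-f)$. Apply the triangle inequality for $\sqrt N$.

(c) Fix an integer $\ell\ge1$ and let the state be $(t,\xi)$, with $\xi$ a uniform sign. The only nonzero reward is $r_\ell=\xi$. Set $i_t=\xi(2t/\ell-1)$ for $t\le\ell$ and $i_t=0$ afterwards. Take $f=\bar Q=0$.

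Write $\Phi=y+\lambda i$, where $y$ collects all other inputs, including the balance. For $t\le\ell$, the value $y_t$ is deterministic. The sequence $r-\lambda Ai$ has mean zero and vanishes after time $\ell$, so it is orthogonal to $y$. Stationarity against $y$ therefore gives $\langle Ay,y\rangle=0$, and hence $y=0$.

As $\gamma\to1$, we have $\langle r,i\rangle\to1$, $N(i)\to1$, and $\|Ai\|^2\to1+4/\ell$. Stationarity against $i$ then gives $\lambda\to\ell/(\ell+2)$. Since $G_0\to\xi$ and $\Phi_0=-\lambda\xi$,
$$\frac{N(G-\Phi)}{N(G-f)}\to\Big(1+\frac{\ell}{\ell+2}\Big)^2.$$
The right-hand side tends to $4$ as $\ell\to\infty$. □

### B.4 Proof of Theorem 5.3

On $U^\perp$, define $(x,y)=\frac12(\langle x,A^{-1}y\rangle+\langle y,A^{-1}x\rangle)$. Lemma A.1(a) and the norm bound on $M$ give
$$\tfrac12\|x\|^2\le(x,x)\le\frac{\|x\|^2}{1-\sqrt\gamma},$$
so this is an equivalent inner product. The constraint defining $\omega$ is $(x,x)\le1$. Let $\hat g\in U^\perp$ represent the functional $x\mapsto\langle x,g\rangle$ in this inner product. Then $\omega(g)=(\hat g,\hat g)^{1/2}$, which is zero exactly when $g\in U$.

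By Equation 7 and stationarity, $\Delta(i)=2\langle\delta,u^f\rangle$, where $\delta=\delta^\Phi$. Stationarity also gives $\delta\in U^\perp$ and
$$(\delta,\delta)=\langle\delta,G-\Phi\rangle=\langle\delta,G\rangle.$$
Thus either $\delta=0$, or $\delta=\langle x,G\rangle x$ for some $x\in U^\perp$ with $(x,x)=1$.

Conversely, given such an $x$, choose the signal $i=G-\langle x,G\rangle A^{-1}x$. Then $\delta^i=\langle x,G\rangle x$ is orthogonal to both $U$ and $i$. So $\Phi=i$ is the stationary critic. The signal $i=G$ realizes $\delta=0$.

The values of $\Delta$ are therefore zero and the values of $2(x,\hat G)(x,\hat u^f)$ on the unit sphere of $U^\perp$. This space is infinite-dimensional, and the extreme values of this quadratic form are
$$(\hat G,\hat u^f)\pm\omega(G)\,\omega(u^f).$$
By Cauchy–Schwarz, zero lies between them. All claims follow. □

### B.5 Proof of Theorem 5.4

For $b^\star\in\mathcal B$, let $\Psi_k=\|b_k-b^\star\|_2^2+\beta_k^2$, so that $\Psi_0\le D^2$. Projection onto $\mathcal B\times[0,\infty)$ is nonexpansive. By Cauchy–Schwarz, the update direction has squared norm at most $Z[\delta_k,\delta_k]$. Since $\Phi_k=b_k^\top z_k-\beta_kw_k$,
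$$\Psi_{k+1}\le\Psi_k+2\eta[\delta_k,\Phi_k-b^{\star\top}z_k]+\eta^2Z[\delta_k,\delta_k].\tag{19}$$
This inequality does not depend on how the inputs were produced.

**Equations 10 and 11.** Take $b^\star=e$, so that $b^{\star\top}z_k=u^{f_k}$. Substituting Equation 7 and summing gives
$$\frac{\Psi_K}{\eta}+\sum_{k<K}\Big(n(\Phi_k-f_k)+(1-\eta Z)[\delta_k,\delta_k]\Big)\le\Lambda+\frac{D^2}\eta .$$
This proves Equation 10 and shows that $\beta_K^2\le D^2+\eta\Lambda$. The feedback update satisfies $\beta_{k+1}\ge\beta_k-\eta[\delta_k,w_k]$, so
$$-\sum_{k<K}[\delta_k,w_k]\le\frac{\beta_K}\eta\le\frac{\sqrt{D^2+\eta\Lambda}}\eta.$$
Summing Equation 8 now proves Equation 11.

**Equation 12.** Condition on everything preceding trajectory $k$, and drop the index $k$. Let $\mathcal G_t$ contain all states, signals, observations, and actions up to time $t$. By the Markov property, $Q_t^\star=\mathbb E[G_t|\mathcal G_t]$. Every $\mathcal G$-adapted process $x$ thus satisfies
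$$N(G-x)=N(G-Q^\star)+N(Q^\star-x).$$
Take expectations in Equation 11 and apply this identity to $x=\Phi$ and $x=f$. The common term cancels, and Jensen's inequality bounds the expected square root.

**Equation 13.** Let $\phi=b^{\star\top}z$ and $\bar\delta=A(Q^\star-\Phi)$, so that $\delta=\delta^{Q^\star}+\bar\delta$. Since $\mathbb E[\delta^{Q^\star}_t|\mathcal G_t]=0$, we have $\langle\delta,\Phi-\phi\rangle=\langle\bar\delta,\Phi-\phi\rangle$. Lemma A.1(a) gives
$$2\langle\bar\delta,\Phi-\phi\rangle=-N(Q^\star-\Phi)-\|\bar\delta\|^2+2\langle\bar\delta,Q^\star-\phi\rangle\le-N(Q^\star-\Phi)+HN(Q^\star-\phi).$$
Take expectations in Equation 19 and sum over $k$. The remainder is at most $D^2/\eta+\eta Z\,\mathbb E\sum_k[\delta_k,\delta_k]$. Equation 10 gives $\sum_k[\delta_k,\delta_k]\le2\Lambda+2D^2/\eta$. Since $2Z\le1/\eta$, the remainder is at most $2D^2/\eta+2\eta Z\,\mathbb E\Lambda$. □

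### B.6 Proof of Proposition 5.2

The likelihood-ratio formula gives $\nabla_\theta J=\langle G,\psi\rangle$. For $x\in\{\Phi,\bar V\}$, the value $x_t$ is determined before $a_t$ is drawn, so $\langle x,\psi\rangle=0$. By Lemma A.1(b),
$$\nabla_\theta J=\langle G-x,\psi\rangle=\langle\delta^x,\psi\rangle+\langle\delta^x,\Sigma\psi\rangle.$$
For $x=\Phi$, the last term vanishes by stationarity. For $x=\bar V$, it vanishes because $(\Sigma\psi)_t$ is a function of $h_t$ and $\mathbb E[\delta^{\bar V}_t|h_t]=0$.

The two regression losses therefore have the same quadratic and linear terms in $q$. By Theorem 5.2(a), their constant terms satisfy $\|\delta^\Phi\|^2=\|\delta^{\bar V}\|^2-N(\Phi-\bar V)$. □
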